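# COVARIANCE ORDERING AND THE DISCRETIZATION OF NON-REVERSIBLE MARKOV CHAINS: A CUBE ROOT LAW

Claude

*Autonomous unpublished manuscript*

*Abstract:* A continuous time Markov chain that dominates a reversible chain in the covariance ordering is at least as efficient for every function, whether or not it is itself reversible. We determine how badly this can fail when both chains are recorded on the same regular time grid. For irreducible chains on $N$ states with a common stationary distribution, the asymptotic variance of the dominating chain is then at most $12N^{1/3}$ times that of the reversible one, for all rates, step sizes and functions. The order $N^{1/3}$ is attained, both under Peskun ordering and when a chain is compared with its own reversibilization. The same order governs the thinning of lazy discrete time chains. We also show that, over irreducible chains on $N$ states and functions of unit variance, the largest error that a grid of step $\Delta$ causes in the asymptotic variance per unit time is $(N/\pi^2+O(1))\Delta$.

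*Key words and phrases:* Aliasing, asymptotic variance, efficiency ordering, matrix-tree theorem, MCMC, non-reversible Markov chains, thinning.

## 1. Introduction

In Markov chain Monte Carlo (MCMC), the mean of a function $f$ under a distribution $\mu$ is estimated by averaging $f$ along a chain that has $\mu$ as its stationary distribution. Competing chains are judged by the asymptotic variance of this average. We write $v(f,G)$ for the asymptotic variance in continuous time, under a generator $G$, and $v(f,P)$ for that in discrete time, under a transition matrix $P$. A continuous time path is often recorded only at times $\Delta,2\Delta,\ldots$, so that the chain actually used is the skeleton $P(\Delta)=e^{\Delta G}$. Suppose that one generator is known to be better than another. Is its skeleton also better? If not, how much worse can it be?

The first comparison criterion is due to Peskun (1973), and was carried over to generators by Leisen and Mira (2008). The weaker covariance ordering of Mira and Geyer (1999) characterizes efficiency among reversible chains; see also Neal and Rosenthal (2025). Mira and Leisen (2009) defined the covariance ordering for generators. They also proved that $\Delta v(f,P(\Delta))\to v(f,G)$ as $\Delta\to0$, for a fixed reversible chain on a finite state space. Their definition does not require reversibility, and the ordering still implies efficiency when only the dominated chain is reversible. This is the principle that breaking detailed balance cannot increase the asymptotic variance. Versions of it are in Sun, Gomez and Schmidhuber (2010), Chen and Hwang (2013), Hwang, Normand and Wu (2015), Bierkens (2016), and Huang and Mao (2020).

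Some costs of non-reversibility are known. Numerical integrators may need shorter steps (Duncan, Lelièvre and Pavliotis (2016)), and convergence to stationarity may be slower (Vialaret and Maire (2020)). The cost studied here is present for a stationary chain that is simulated exactly: a non-reversible chain can oscillate, and its oscillations can resonate with the grid. The closest work we know is that of Łatuszyński and Roberts (2013) on time-sampled reversible chains, and that of Dechant (2023), who bounds the spectral density of a non-reversible process one frequency at a time. Castillo (2026) gives aliasing rates for sampled resolvents, with constants that depend on the semigroup. We have not found the worst-case effect of a grid on the ordering of non-reversible chains considered before.

Throughout, chains are irreducible and have $N<\infty$ states. In Section 2 we recall the orderings and bound the singular values of the normalized antisymmetric part of a generator. In Section 3 we prove the main result: when the dominated chain is reversible, discretization can reverse the covariance ordering by a factor of order $N^{1/3}$, and by no more. We determine this order, but not the best constant. In Section 4 we extend the limit theorem of Mira and Leisen (2009) to non-reversible chains, with error bounds that are uniform in the rates and of the right order. It follows that the factor is $N/\pi^2+O(1)$ if covariance ordering is weakened to efficiency. Section 5 treats the thinning of lazy discrete time chains.

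## 2. Ordering Non-reversible Markov Chains

Let $E$ have $N\ge2$ elements. Chains that are compared share a stationary distribution $\mu$; the letter $\pi$ is kept for the number. Let $H$ be the space of complex functions with mean zero under $\mu$, with $\langle f,g\rangle=\sum_x\mu_x\overline{f(x)}g(x)$. A *test function* is a nonzero real element of $H$. For a test function $f$,
$$v(f,G)=-2\langle f,G^{-1}f\rangle,\qquad v(f,P)=\sum_{k\in\mathbb Z}\langle f,P^{|k|}f\rangle ,$$
the second formula being used for aperiodic $P$.

The adjoint $G^*$ generates the time reversal, and $G_s=(G+G^*)/2$ is the *reversibilization* of $G$. As operators on $H$, put
$$L=-G,\qquad S=-G_s,\qquad A=L-S,\qquad M=S^{-1/2}AS^{-1/2}.$$
Here $S$ is positive definite by irreducibility, while $A$ and $M$ are skew-adjoint.

### 2.1. Peskun and covariance ordering

**Definition 1.** We say that $G_1$ dominates $G_2$ in the Peskun sense if $G_1(x,y)\ge G_2(x,y)$ for all $x\ne y$. It dominates $G_2$ in the covariance ordering, $G_1\succeq_{EC}G_2$, if $\langle f,(G_2-G_1)f\rangle\ge0$ for all test functions $f$.

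For real $f$ we have $-\langle f,Gf\rangle=\frac12\sum_{x\ne y}\mu_xG(x,y)(f(x)-f(y))^2$, so the first ordering implies the second. The second says that $S_1\ge S_2$. In particular, $G\succeq_{EC}G_s$ for every $G$. The following result is known from the work cited in Section 1.

**Theorem 1.** *If $G_1\succeq_{EC}G_2$ and $G_2$ is reversible, then $v(f,G_1)\le v(f,(G_1)_s)\le v(f,G_2)$ for all test functions $f$.*

The first inequality is also contained in Lemma 1 below, and the second holds because $S_1^{-1}\le S_2^{-1}$.

### 2.2. Skeletons and spectral densities

For $f\in H$ and $\omega\in\mathbb R$, let
$$u_f(\omega)=(L+i\omega)^{-1}f,\qquad s_f(\omega)=\operatorname{Re}\langle f,u_f(\omega)\rangle,\qquad h_f=\langle f,S^{-1}f\rangle .$$
We collect some standard facts. For bounds such as (i), see Dechant (2023).

**Lemma 1.** *For $f,g\in H$, the following hold.*

(i) $s_f(\omega)=\|S^{1/2}u_f(\omega)\|^2\le h_f$.

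(ii) $\int_{\mathbb R}s_f(\omega)\,d\omega=\pi\|f\|^2$.

(iii) $\int_{\mathbb R}|\langle g,u_f(\omega)\rangle|^2d\omega\le\pi h_f\|g\|^2$.

(iv) *If $f$ is a test function, then $s_f$ is even, $v(f,G)=2s_f(0)$, $v(f,G_s)=2h_f$, and*
$$\Delta v(f,P(\Delta))=2\sum_{k\in\mathbb Z}s_f(2\pi k/\Delta).\tag{2.1}$$

**Proof.** Taking real parts in $\langle u_f,(L+i\omega)u_f\rangle=\langle u_f,f\rangle$ gives the equality in (i). Then $s_f\le|\langle f,u_f\rangle|\le(h_fs_f)^{1/2}$ gives the inequality.

By Plancherel's theorem, the integral in (ii) is $2\pi\int_0^\infty\|S^{1/2}e^{-tL}f\|^2dt$. The last integrand equals $-\frac12\frac{d}{dt}\|e^{-tL}f\|^2$, which proves (ii).

For (iii), note that
$$|\langle g,u_f(\omega)\rangle|^2=|\langle(L^*-i\omega)^{-1}g,f\rangle|^2\le h_f\|S^{1/2}(L^*-i\omega)^{-1}g\|^2,$$
and apply (i) and (ii) to $L^*$, which has the same symmetric part $S$.

For a test function, the autocovariance $\langle f,e^{-|t|L}f\rangle$ is real, even, continuous and exponentially decaying. Its Fourier transform is $2s_f(\omega)=O(\omega^{-2})$. Thus (2.1) is the Poisson summation formula, and the rest of (iv) follows from the definitions. ∎

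Since $v(f,\Delta G)=v(f,G)/\Delta$, we can always take $\Delta=1$ in proofs. The discretization error is then
$$D(f,G)=v(f,P(1))-v(f,G)=2\sum_{k\ne0}s_f(2\pi k)\ \ge0.\tag{2.2}$$

If $G$ is reversible, then $v(f,P(1))=\langle f,\coth(L/2)f\rangle$. For $x>0$ we have $\max\{1,2/x\}\le\coth(x/2)\le1+2/x$, so
$$\max\{\|f\|^2,v(f,G)\}\le v(f,P(1))\le\|f\|^2+v(f,G).\tag{2.3}$$
Hence the covariance ordering of two *reversible* generators passes to their skeletons up to a factor of at most 2.

### 2.3. Non-reversibility and singular values

Let $\sigma_1\ge\cdots\ge\sigma_{N-1}$ be the singular values of $M$, and put $\sigma_j=0$ for $j\ge N$. The fluxes $c_{xy}=\mu_xG(x,y)$, $x\ne y$, form a circulation on $E$.

The next bound is known. It goes back to Dmitriev and Dynkin (1946) for eigenvalues, and the form used here is contained in Ohga, Ito and Kolchinsky (2023).

**Lemma 2.** *For all $u\in H$, $|\langle u,Au\rangle|\le\cot(\pi/N)\langle u,Su\rangle$. That is, $\sigma_1\le\cot(\pi/N)$.*

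**Proof.** We have $\langle u,Lu\rangle=\sum_{x\ne y}c_{xy}\overline{u(x)}(u(x)-u(y))$. A circulation is a nonnegative combination of simple cycles, of lengths $2\le d\le N$. The form associated with one such cycle is diagonalized by the discrete Fourier transform. Its eigenvalues $\lambda=1-e^{2\pi ik/d}$ satisfy $|\operatorname{Im}\lambda|\le\cot(\pi/d)\operatorname{Re}\lambda$. Now sum over the cycles. ∎

We also need to know that only a few singular values can be this large.

**Lemma 3.** *For every $j\ge1$, $\sigma_j\le 5N/(2j)$.*

**Proof.** For $t\ge0$, let
$$c^t_{xy}=\tfrac12(c_{xy}+c_{yx})+\tfrac t2(c_{xy}-c_{yx}),\qquad\text{so that}\qquad|c^t_{xy}|\le(1+t)c^0_{xy}.$$
Regard $S+tA$ as acting on all functions on $E$. Then $\mu_x((S+tA)u)(x)=\sum_{y\ne x}c^t_{xy}(u(x)-u(y))$. The form $\langle u,(S+tA)w\rangle$ does not change when a constant is added to $u$ or to $w$.

Fix $o\in E$. The functions $1_{\{x\}}-\mu_x$, $x\ne o$, are a basis of $H$. In this basis the matrix $K_t$ of the form has off-diagonal entries $-c^t_{xy}$ and diagonal entries $\sum_{y\in E\setminus\{x\}}c^t_{xy}$. The directed matrix-tree theorem (Tutte (1948)) states that
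$$\det K_t=\sum_{\mathcal T}\prod_{(x,y)\in\mathcal T}c^t_{xy},$$
where $\mathcal T$ ranges over the spanning trees of $E$ with all edges directed toward $o$. This is a polynomial identity, so it holds for weights of either sign. Comparing tree by tree, $|\det K_t|\le(1+t)^{N-1}\det K_0$.

On the other hand, $\det K_t/\det K_0=\det(I+tM)$, and $M$ is skew-adjoint. Therefore
$$\prod_{k=1}^{N-1}(1+t^2\sigma_k^2)^{1/2}\le(1+t)^{N-1}\le e^{Nt}.$$
If $\sigma_j>0$, take $t=2/\sigma_j$ to get $5^{j/2}\le e^{2N/\sigma_j}$. Since $4/\log5<5/2$, the result follows. ∎

## 3. Covariance Ordering of Skeletons

### 3.1. The cube root law

**Theorem 2.** *Let $G_1\succeq_{EC}G_2$ be irreducible generators on $N$ states, with $G_2$ reversible. Then, for every $\Delta>0$ and every test function $f$,*
$$v(f,P_1(\Delta))\le12N^{1/3}\,v(f,P_2(\Delta)).\tag{3.1}$$
*Conversely, there is an absolute constant $\kappa>0$ such that, for every $N\ge2$, some such pair and some $f$ satisfy*
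$$v(f,P_1(1))\ge\kappa N^{1/3}\,v(f,P_2(1)).$$
*In this pair $\mu$ can be taken uniform. One can further require either that $G_1$ dominates $G_2$ in the Peskun sense, or that $G_2=(G_1)_s$.*

The upper bound comes from an inequality for a single chain.

**Theorem 3.** *For every irreducible generator $G$ on $N$ states, test function $f$, step $\Delta>0$ and integer $m\ge1$,*
$$\Delta v(f,P(\Delta))\le4m\,v(f,G_s)+\Big(2+\frac{5N}{2m^2}\Big)\Delta\|f\|^2.$$

To compare the sum (2.1) with an integral, we bound the total variation of $s_f$ at high frequencies. For a rational function, a bound of the form "degree times supremum" is available (Spijker (1991)), but here it would lose a factor $N$. The next lemma replaces the degree by any integer $j$, at a price proportional to $1+\sigma_j$. We state it in a form that also covers discrete time.

**Lemma 4.** *Let $J\subset\mathbb R$ be measurable. Let $z:J\to\mathbb C$ satisfy $|z|\ge\zeta>0$ and $1/z\in L^2(J)$. Suppose that $u\in L^2(J;H)$ solves $(L+z(\omega))u(\omega)=f$ on $J$, and that*
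$$\int_J\|S^{1/2}u\|^2\le a,\qquad\int_J|\langle g,u\rangle|^2\le b\|g\|^2\quad\text{for all }g\in H.$$
*Then, for every integer $j\ge1$,*
$$\int_J\|u\|^2\le jb+\frac{(1+\sigma_j)a}{\zeta}.$$

**Proof.** Define $U:L^2(J)\to H$ by $U\varphi=\int_J\varphi(\omega)u(\omega)\,d\omega$, and let $V=S^{1/2}U$. Then
$$\operatorname{tr}U^*U=\int_J\|u\|^2,\qquad\|U^*U\|\le b,\qquad\operatorname{tr}V^*V\le a.$$
Let $Z$ be multiplication by $1/z$, so $\|Z\|\le1/\zeta$. Since $u=f/z-Lu/z$, we have $U=R-LUZ$, where $R\varphi=f\int_J\varphi/z$ has rank at most one. Since $L=S^{1/2}(I+M)S^{1/2}$, it follows that
$$U^*U=U^*R-V^*(I+M)VZ.$$

By the singular value decomposition, $M=M_0+M_1$ with $\|M_0\|\le\sigma_j$ and $\operatorname{rank}M_1\le j-1$. Thus $U^*U=F+B$, where
$$F=U^*R-V^*M_1VZ,\qquad B=-V^*(I+M_0)VZ.$$
The operator $F$ has rank at most $j$. The trace norm of $B$ is at most $(1+\sigma_j)a/\zeta$.

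Let $\Theta$ be the orthogonal projection onto the range of $F$. Then $(I-\Theta)F=0$, so
$$\operatorname{tr}U^*U=\operatorname{tr}(\Theta U^*U)+\operatorname{tr}((I-\Theta)B)\le jb+\frac{(1+\sigma_j)a}{\zeta}.\qquad∎$$

We also use an elementary inequality from the large sieve (Gallagher (1967)). If $s\ge0$ is continuously differentiable on an interval $\mathcal I$ with length $\delta$ and midpoint $x$, then
$$s(x)\le\frac1\delta\int_{\mathcal I}s+\frac12\int_{\mathcal I}|s'|.\tag{3.2}$$

**Proof of Theorem 3.** Take $\Delta=1$ and $J=\{\omega:|\omega|\ge(2m-1)\pi\}$. By Lemma 1, we may apply Lemma 4 to $u_f$ with
$$z=i\omega,\qquad\zeta=m\pi,\qquad a=\pi\|f\|^2,\qquad b=\pi h_f,\qquad j=m.$$
The same constants serve for $\tilde u(\omega)=(L^*-i\omega)^{-1}f$, because passing to $L^*$ fixes $S$ and changes only the sign of $M$.

Now $s_f'=\operatorname{Re}(-i\langle\tilde u,u_f\rangle)$. The Cauchy–Schwarz inequality and Lemma 3 therefore give
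$$\int_J|s_f'|\le\pi mh_f+\frac{1+\sigma_m}{m}\|f\|^2\le\pi mh_f+\Big(1+\frac{5N}{2m^2}\Big)\|f\|^2.$$
Apply (3.2) to the intervals of length $2\pi$ centered at $2\pi k$, $|k|\ge m$. These tile $J$, so
$$2\sum_{|k|\ge m}s_f(2\pi k)\le\frac1\pi\int_Js_f+\int_J|s_f'|\le\pi mh_f+\Big(2+\frac{5N}{2m^2}\Big)\|f\|^2.$$
By Lemma 1(i), the terms with $|k|<m$ contribute at most $4mh_f$ to (2.1). Finally, $(4+\pi)mh_f\le8mh_f=4m\,v(f,G_s)$. ∎

### 3.2. A chain that resonates with the grid

The lower bound combines a fast rotation of a circle with a reversible move confined to a short arc. The reversible move decorrelates a function supported on that arc. The rotation carries the chain off the arc before the move can act, and brings it back at the next observation time. We include a parameter $\tau$ for use in Section 4.

**Resonance example.** Let $N\ge64$ and $N^{-1/2}\le\tau\le N$. Put
$$\nu=(N/\tau)^{1/3},\qquad\ell=\lfloor N/(4\nu)\rfloor,\qquad r=N/\ell.$$
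Then $1\le\nu\le N^{1/2}$, $2\le\ell\le N/4$, and $4\nu\le r\le8\nu$.

Take $E=\mathbb Z_N$ with $\mu$ uniform, and let $(Tg)(x)=g(x+1)$. Let $W$ be the generator that jumps between $x$ and $x+\ell$, at rate $1/\tau$ in each direction, for $0\le x<\ell$. Define
$$G_2=W+T+T^{-1}-2I,\qquad G_1=G_2+N(T-I),\qquad f=\sqrt{r/2}\,\big(1_{[0,\ell)}-1_{[\ell,2\ell)}\big).$$
Both generators are irreducible, $G_2$ is reversible, $G_1$ dominates $G_2$ in the Peskun sense, and $\|f\|=1$.

**Proposition 1.** *In this example, $v(f,(G_1)_s)\le v(f,G_2)\le\tau$ and $D(f,G_1)\ge N^{1/3}\tau^{2/3}/25600$.*

**Proof.** We have $-Wf=(2/\tau)f$. The Cauchy–Schwarz inequality for the form of $-W$ gives
$$|\langle f,g\rangle|^2\le\frac\tau2\langle g,-Wg\rangle\le\frac\tau2\langle g,-G_2g\rangle.$$
Taking $g=-G_2^{-1}f$ shows that $v(f,G_2)\le\tau$. Theorem 1 completes the first claim.

For $G_1$, we have
$$S=-W+(N+2)\Big(I-\frac{T+T^{-1}}2\Big),\qquad A=-\frac N2(T-T^{-1}).$$
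Let $k$ be an integer in $[r/4,r/2]$. There are at least $\lfloor r/4\rfloor\ge r/8$ of these. Put $\theta=2\pi k/N$ and $\chi(x)=e^{i\theta x}$. Then $\pi/2\le\ell\theta\le\pi$ and $\theta\le\pi r/N\le\pi/2$. Let
$$\gamma=(N+2)(1-\cos\theta),\qquad\delta=N(\theta-\sin\theta).$$
Then $(A+2\pi ik)\chi=i\delta\chi$. Also $0\le\delta\le\gamma$, because $1-\cos t\le\sin t$ on $[0,\pi/2]$.

Write $u=u_f(2\pi k)$ and $s=s_f(2\pi k)=\langle u,Su\rangle$. Since $-W\ge0$, we have $\gamma|\langle\chi,u\rangle|^2\le s$ and $\gamma\le\langle\chi,S\chi\rangle$. From $\langle\chi,f\rangle=\langle\chi,Su\rangle+i\delta\langle\chi,u\rangle$ we obtain
$$|\langle\chi,f\rangle|\le2\big(\langle\chi,S\chi\rangle\,s\big)^{1/2}.\tag{3.3}$$

We estimate the two inner products in (3.3). First,
$$\langle\chi,S\chi\rangle\le N\theta^2+\frac{4}{r\tau}\le(64\pi^2+1)\frac{\nu^2}{N}\le\frac{640\nu^2}N.$$
Second, summing a geometric series,
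$$|\langle\chi,f\rangle|^2=\frac{2r}{N^2}\,\frac{\sin^4(\ell\theta/2)}{\sin^2(\theta/2)}\ge\frac2{\pi^2r}\ge\frac1{5r}.$$
Thus $s\ge N/(12800\,r\nu^2)$. Summing over $\pm k$ in (2.2),
$$D(f,G_1)\ge4\cdot\frac r8\cdot\frac N{12800\,r\nu^2}=\frac{N^{1/3}\tau^{2/3}}{25600}.\qquad∎$$

**Proof of Theorem 2.** Take $\Delta=1$. By Theorem 1 and (2.3), both $v(f,(G_1)_s)$ and $\|f\|^2$ are at most $v(f,P_2(1))$. Theorem 3 with $m=\lceil N^{1/3}\rceil$ then gives
$$\frac{v(f,P_1(1))}{v(f,P_2(1))}\le4m+2+\frac{5N}{2m^2}\le\frac{13}2N^{1/3}+6\le12N^{1/3}.$$

For the converse with $N\ge64$, use the example with $\tau=1$. By (2.3) and Proposition 1, the skeletons of $G_2$ and of $(G_1)_s$ both have asymptotic variance at most 2. On the other hand, $v(f,P_1(1))\ge N^{1/3}/25600$. For $N<64$, take $G_1=G_2$ symmetric. So $\kappa=1/51200$ works. ∎

We have made no attempt to optimize the constants. Using only Lemma 2, with $j=1$ in Lemma 4, would give the order $N^{1/2}$ in (3.1). The cube root requires Lemma 3.

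The loss is caused by the regularity of the grid. If a chain is instead observed at Poisson times with mean spacing $\Delta$, its transition operator is $(I+\Delta L)^{-1}$. The asymptotic variance is then $\|f\|^2+v(f,G)/\Delta$, and Theorem 1 carries over unchanged.

## 4. Asymptotic Variance: The Error of Discretization

We return to a single chain and ask how fast $\Delta v(f,P(\Delta))$ approaches $v(f,G)$, uniformly in the rates.

**Definition 2.** For $0<\tau\le\infty$, let $\Phi_N(\tau)$ be the supremum of
$$\frac{\Delta v(f,P(\Delta))-v(f,G)}{\Delta\|f\|^2}$$
over irreducible generators on $N$ states, steps $\Delta>0$, and test functions with $v(f,G_s)\le\tau\Delta\|f\|^2$.

Thus $\tau$ bounds the integrated autocorrelation time of $f$ under the reversibilization, measured in grid steps. The value $\tau=\infty$ imposes no restriction.

**Theorem 4.** *For every $N\ge2$,*
$$\frac1\pi\cot\frac\pi N\le\Phi_N(\infty)\le\frac1\pi\cot\frac\pi N+5.$$
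*In particular, every irreducible generator on $N$ states and every test function satisfy*
$$0\le\Delta v(f,P(\Delta))-v(f,G)\le\Big(\frac N{\pi^2}+5\Big)\Delta\|f\|^2.$$

**Proof.** Take $\Delta=1$ and $\|f\|=1$. Write $D=D(f,G)$, $q=\cot(\pi/N)$, $u_k=u_f(2\pi k)$ and $\beta=12^{-1/2}$. For $0\le t\le1$, define the real function
$$w(t)=e^{-tL}(I-e^{-L})^{-1}f-L^{-1}f.$$
Then $w(0)=w(1)+f$ and $w'=-Lw-f$. The Fourier coefficients of $w$ are $u_k$ for $k\neq0$, and $\int_0^1w=0$. By Parseval's identity,
$$2\int_0^1\langle w,Sw\rangle\,dt=D,\qquad Y^2:=\int_0^1\|w\|^2dt=\sum_{k\ne0}\|u_k\|^2.$$
We also have
$$\frac d{dt}\|w\|^2=-2\langle w,Sw\rangle-2\langle f,w\rangle.\tag{4.1}$$

Integrating (4.1) gives $D=\|w(0)\|^2-\|w(1)\|^2\le1+2\|w(1)\|$. Integrating it against $t$, and using $\int_0^1w=0$, gives
$$\|w(1)\|^2\le Y^2-2\int_0^1\big(t-\tfrac12\big)\langle f,w\rangle\,dt\le Y^2+2\beta Y.$$
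Hence $D\le1+2\beta+2Y$.

Next take imaginary parts in $\langle u_k,(L+2\pi ik)u_k\rangle=\langle u_k,f\rangle$. By Lemma 2,
$$2\pi|k|\,\|u_k\|^2\le q\,s_f(2\pi k)+\|u_k\|.$$
Divide by $2\pi|k|$ and sum over $k\neq0$. Since $\sum_{k\ne0}(2\pi k)^{-2}=\beta^2$, we get $Y^2\le qD/(4\pi)+\beta Y$. Thus $Y\le\beta+(qD/(4\pi))^{1/2}$, and
$$D\le1+4\beta+(qD/\pi)^{1/2}\le1+4\beta+\frac D2+\frac q{2\pi}.$$
It follows that $D\le q/\pi+2+8\beta<q/\pi+5$.

The lower bound is trivial for $N=2$. For $N\ge3$, take on $\mathbb Z_N$
$$G=\rho(T-I),\qquad\rho=\frac{2\pi}{\sin(2\pi/N)},\qquad f(x)=\sqrt2\cos(2\pi x/N).\tag{4.2}$$
The function $f$ has equal weight on two orthogonal eigenvectors of $L$, with eigenvalues $2\pi/q\pm2\pi i$. So $s_f(\pm2\pi)\ge q/(4\pi)$, and $D\ge q/\pi$. ∎

Theorems 3 and 4 together give the right order of the error in every regime.

**Theorem 5.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $N\ge2$ and $0<\tau\le\infty$,*
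$$\kappa_1\le\frac{\Phi_N(\tau)}{1+\min\{N,\;N^{1/3}\tau^{2/3}\}}\le\kappa_2.$$

**Proof.** If $\tau\le N$, use Theorem 3 with $m=\lceil(N/\tau)^{1/3}\rceil\le2(N/\tau)^{1/3}$. This gives $\Phi_N(\tau)\le2+11N^{1/3}\tau^{2/3}$. If $\tau>N$, use Theorem 4.

For the lower bound, let $\Pi$ be the matrix with all rows equal to $\mu$. For $G=\lambda(\Pi-I)$ and $\|f\|=1$, we have $v(f,G_s)=2/\lambda$ and $D(f,G)=\coth(\lambda/2)-2/\lambda$. Letting $\lambda\to\infty$ shows that $\Phi_N(\tau)\ge1$. This settles the cases $N<64$ and $\tau<N^{-1/2}$. For $N\geq 64$, Proposition 1 settles $N^{-1/2}\le\tau\le N$, and monotonicity in $\tau$ settles $\tau>N$. ∎

In particular, the worst-case error stays bounded as $N$ grows exactly when $\tau=O(N^{-1/2})$.

We close this section by showing that both hypotheses of Theorem 2 matter. The first cannot be replaced by efficiency, although efficiency and covariance ordering agree for reversible chains.

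**Corollary 1.** *Let $G_1,G_2$ be irreducible generators on $N$ states, with $G_2$ reversible. If $v(f,G_1)\le v(f,G_2)$, then*
$$v(f,P_1(\Delta))\le(N/\pi^2+6)\,v(f,P_2(\Delta))\qquad\text{for all }\Delta>0.$$
*The factor cannot be reduced below $N/\pi^2-o(1)$ as $N\to\infty$, even if $v(g,G_1)=v(g,G_2)$ for all test functions $g$.*

**Proof.** The inequality follows from Theorem 4 and (2.3). For sharpness, take $G_1$ and $f$ from (4.2), and let $G_2=2\rho(\Pi-I)$. Since $\operatorname{Re}(1-e^{i\theta})^{-1}=1/2$, we have $v(g,G_1)=\|g\|^2/\rho=v(g,G_2)$ for all $g$. However, $v(f,P_1(1))\ge\pi^{-1}\cot(\pi/N)$, while $v(f,P_2(1))=\coth\rho$ with $\rho\ge N$. ∎

**Two rotations.** The reversibility of $G_2$ is also needed. Let $G_1$ and $f$ be as in (4.2), and let $G_2=G_1/2$. Then $G_1$ dominates $G_2$ in the Peskun sense. With $x=\pi\tan(\pi/N)$, the eigenvalues above give $v(f,P_1(1))=\coth x$ and $v(f,P_2(1))=\tanh(x/2)$. The ratio is asymptotic to $2N^2/\pi^4$.

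## 5. Thinning Discrete Time Markov Chains

For transition matrices, write $P_1\succeq_CP_2$ if $\langle f,(P_2-P_1)f\rangle\ge0$ for all test functions $f$. Call $P$ *lazy* if $P(x,x)\ge1/2$ for all $x$. Keeping every $n$th state of a chain replaces $P$ by $P^n$.

**Theorem 6.** *Let $P_1\succeq_CP_2$ be irreducible transition matrices on $N$ states, with $P_1$ lazy and $P_2$ reversible. Then, for every $n\ge1$ and every test function $f$,*
$$v(f,P_1^n)\le40N^{1/3}\,v(f,P_2^n).$$
*The supremum of the ratio, over all such pairs, $n$ and $f$, is at least $\kappa N^{1/3}$, with $\kappa$ as in Theorem 2.*

**Proof.** Write $P=P_1$, and use the notation of Section 2 for the generator $P-I$, so that $L=I-P$. By laziness, $P=(I+Q)/2$, where $Q$ is stochastic and hence a contraction on $H$. Therefore $S\le I$, and
$$\|Lu\|^2=\tfrac14\|u-Qu\|^2\le\tfrac12\operatorname{Re}\langle u,u-Qu\rangle=\langle u,Su\rangle.$$
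It follows that $I-P^*P=2S-L^*L\ge S$. In particular, $\|P\|<1$ on $H$.

For $f\in H$ and $|\theta|\le\pi$, put $u(\theta)=(e^{i\theta}-P)^{-1}f$ and
$$\phi(\theta)=2\operatorname{Re}\langle f,e^{i\theta}u\rangle-\|f\|^2=\|u\|^2-\|Pu\|^2\ge\|S^{1/2}u\|^2.$$
Expanding $u$ in a geometric series gives $\int_{-\pi}^\pi\phi=2\pi\|f\|^2$. Also $\phi\le2|\langle f,u\rangle|\le2(h_f\phi)^{1/2}$, so $\phi\le4h_f$. The same facts hold for $P^*$.

Arguing as in Lemma 1(iii), we see that Lemma 4 applies to $u$ with $z=e^{i\theta}-1$, $a=2\pi\|f\|^2$ and $b=2\pi h_f$. It applies with the same constants to $\tilde u=(e^{-i\theta}-P^*)^{-1}f$. On $J=\{(2m-1)\pi/n\le|\theta|\le\pi\}$ we may take $\zeta=2m/n$. Differentiation gives $|\phi'|\le2|\langle\tilde u,Pu\rangle|\le2\|\tilde u\|\,\|u\|$. With $j=m$, we obtain
$$\int_J|\phi'|\le4\pi mh_f+\frac{2\pi n(1+\sigma_m)}m\|f\|^2.$$

For a test function, $\phi(\theta)=\sum_k\langle f,P^{|k|}f\rangle e^{-ik\theta}$, so
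$$v(f,P^n)=\frac1n\sum_{-n/2<k\le n/2}\phi(2\pi k/n).$$
The terms with $|k|<m$ contribute at most $8mh_f/n$. To the others apply (3.2), on arcs of length $2\pi/n$. Modulo $2\pi$, these arcs lie in $J$ and do not overlap. Using Lemma 3,
$$v(f,P^n)\le\frac{(8+2\pi)mh_f}n+\Big(1+\frac{\pi(1+\sigma_m)}m\Big)\|f\|^2\le\frac{15mh_f}n+\Big(5+\frac{8N}{m^2}\Big)\|f\|^2.$$

The ordering says that $I-P_2\le S\le I$. So the eigenvalues $\lambda$ of $P_2$ on $H$ lie in $[0,1)$, and $(I-P_2)^{-1}\ge S^{-1}$. For such $\lambda$,
$$\frac{1+\lambda^n}{1-\lambda^n}\ge\max\Big\{1,\frac1{n(1-\lambda)}\Big\}.$$
Hence $v(f,P_2^n)\ge\max\{\|f\|^2,h_f/n\}$. With $m=\lceil N^{1/3}\rceil$, the ratio is at most $23N^{1/3}+20\le40N^{1/3}$.

For the last statement, take $G_1,G_2$ and $f$ from the converse part of Theorem 2, and put $P_i=I+G_i/n$. For large $n$ these are lazy transition matrices that satisfy the hypotheses. As $n\to\infty$, $P_i^n\to e^{G_i}$. The asymptotic variances converge as well, because $v(f,P)=\langle f,(I+P)(I-P)^{-1}f\rangle$ and $I-e^{G_i}$ is invertible on $H$. ∎

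Laziness cannot simply be dropped. For odd $N$, take $P_1=T$ and $P_2=(T+T^{-1})/2$ on $\mathbb Z_N$. Then $P_1\succeq_CP_2$ and $v(f,P_2^N)<\infty$, but $P_1^N=I$, and its asymptotic variance is infinite.
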